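# Escaping Saddles of Neural Networks without Added Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Daneshmand et al. (2018) showed that SGD needs no added noise to escape saddle points if its stochastic gradients are correlated with negative curvature. They proved this condition for half-spaces and left neural networks open. We prove a strong form of it for sigmoid and softplus networks of any depth trained with dropout, at arbitrary weights and for arbitrary bounded data. The correlation can be very small, and earlier rates are polynomial in its inverse. We show that periodically lowering the step size makes this dependence polylogarithmic. As a result, SGD with dropout finds a second-order stationary point of a deep network in $\tilde O(\epsilon^{-3.5})$ steps, which matches the best known rate of SGD with isotropic perturbations. Apart from the smoothness constants and the size of the preactivations, the width and input dimension enter only through logarithms. Without dropout, for one hidden layer and overlapping classes, we show that SGD succeeds in polynomial time unless hidden units merge or vanish to exponential precision.

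## 1 Introduction

We study stochastic gradient descent (SGD), $w\leftarrow w-\eta\nabla f_z(w)$, on a smooth non-convex objective
$$f(w)=\mathbf E_{z\sim\mathcal P}[f_z(w)],\qquad w\in\mathbb R^d .$$
The goal is an $(\epsilon_g,\epsilon_h)$-second-order stationary point, meaning that $\|\nabla f(w)\|\le\epsilon_g$ and $\nabla^2f(w)\succeq-\epsilon_hI$.

**Intrinsic noise.** The fastest guarantees for SGD use noise that is spread over all directions, and such noise normally has to be added by hand. Neural networks are trained without it. To explain this, Daneshmand, Kohler, Lucchi and Hofmann (2018) introduced the *correlated negative curvature* (CNC) condition: $\mathbf E\langle v,\nabla f_z(w)\rangle^2\ge\gamma$ for the lowest eigenvector $v$ of the Hessian. They derived rates with no explicit dependence on $d$ and verified CNC for half-spaces. For neural networks they gave experimental evidence and asked for a proof.

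There are two obstacles. First, the contributions of different units to $\langle v,\nabla f_z\rangle$ can cancel. With sampling noise alone, they cancel exactly along directions that split two identical units. Second, $\gamma$ can be small even when it is positive. If $\|\nabla f_z\|\le\ell$ and the lowest eigenvalue has multiplicity $k$, then some lowest eigenvector has second moment at most $\ell^2/k$. A rate polynomial in $1/\gamma$ can therefore hide a polynomial in the dimension. We address both obstacles through the following condition.

**Assumption 1 (Robust CNC).** Let $\lambda>0$ and $s,p\in(0,1]$. The condition $\mathrm{CNC}(\lambda,s,p)$ holds at $w$ if, for every unit vector $v$ with $v^\top\nabla^2f(w)v\le-\lambda$ and every $c\in\mathbb R$,
$$\mathbf P\big(|\langle v,\nabla f_z(w)\rangle-c|\ge s\big)\ge p .$$

This implies CNC with $\gamma=ps^2$ wherever $\lambda_{\min}(\nabla^2f)\le-\lambda$. It allows discrete noise of low rank.

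| Analysis of SGD | Noise | Steps |
|---|---|---|
| Jin et al. (2019) | added, isotropic | $\tilde O(\epsilon^{-4})$ |
| Fang et al. (2019) | dispersive in every direction | $\tilde O(\epsilon^{-3.5})$ |
| Daneshmand et al. (2018) | CNC | $\tilde O(\gamma^{-4}\epsilon^{-10})$ |
| Staib et al. (2019) | CNC | $\tilde O(\gamma^{-4}\epsilon^{-5})$ |
| Theorem 1 | robust CNC, **proved for networks** | $\tilde O(\epsilon^{-3.5}+p^{-1}\epsilon^{-1.5})$, polylogarithmic in $1/s$ |

*Table 1: Steps needed for $\epsilon_g=\epsilon$ and $\epsilon_h=O(\sqrt\epsilon)$. The third row attains $\epsilon_h=O(\epsilon)$.*

**Contributions.** First, we prove that unperturbed SGD with a periodic step size pays only polylogarithmically for a small $s$ (Theorem 1). No constant step size can do this (Proposition 1). Second, we prove Assumption 1 for deep networks with dropout (Theorem 2). To our knowledge, this gives the first polynomial-time second-order guarantee for deep nonlinear networks that neither adds noise to the gradient nor assumes a lower bound on the noise. Third, we prove Assumption 1 without dropout for shallow networks whose units are distinct (Theorem 3).

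## 2 Background & Related work

**Escaping with added noise.** Ge et al. (2015) gave the first polynomial bound for perturbed SGD. Jin et al. (2017, 2019) obtained polylogarithmic dependence on $d$ by coupling two runs whose perturbations differ along the lowest eigenvector. Fang et al. (2019) reached $\tilde O(\epsilon^{-3.5})$. Their dispersiveness condition cannot hold for finitely supported noise when $d\ge2$, so it excludes the sampling and dropout noise of a finite training set. We borrow the coupling idea from Jin et al. From Fang et al. we take the stopping rule, the averaged output and the splitting into convex and concave parts behind Lemma 1.

**Escaping with intrinsic noise.** Conditions of CNC type have been used for constant step sizes (Vlaski & Sayed, 2019), preconditioning (Staib et al., 2019) and momentum (Wang et al., 2020). These works assume the condition, and their bounds are polynomial in the inverse noise level.

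**Noise in neural networks.** Fukumizu (1996) proved that the Fisher information of a shallow sigmoid network is nonsingular exactly when the network has no redundant units. Theorem 3 rests on a quantitative form of this fact. Redundant units create saddles (Fukumizu & Amari, 2000) and invariant sets that can attract SGD (Chen et al., 2023). For dropout, Mianjy et al. (2018) analyzed the saddles of shallow linear networks, and Zhang et al. (2021) studied the alignment of the noise with the Hessian at minima.

## 3 SGD without Perturbation

Networks are not uniformly smooth, so we work on an arbitrary set $\mathcal W$ that contains the initial point $w_{\rm init}$.

**Assumption 2 (Smoothness).** Each $f_z$ is in $C^2(\mathbb R^d)$. On every unit ball centered in $\mathcal W$, we have $\|\nabla f_z\|\le\ell$ and $\|\nabla^2f_z\|\le L$, and $\nabla^2f_z$ is $\rho$-Lipschitz. Here $\ell,L,\rho\ge1$. Moreover, $f(w_{\rm init})-\inf_{\mathcal W}f\le\Delta$.

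> **Algorithm 1 (SGD with periodic small steps).** Every step uses a fresh sample $z\sim\mathcal P$.
>
> 1. A *cycle* takes $n$ SGD steps of size $r$, reaching a point $w_0$. It then takes $K$ SGD steps of size $\eta$, giving $w_1,\dots,w_K$.
> 2. The cycle is *quiet* if $\|w_t-w_0\|\le R$ for all $t\le K$.
> 3. An *epoch* consists of $\omega$ cycles. After the first epoch whose cycles are all quiet, return $\bar w=\frac1K\sum_{t<K}w_t$ from its last cycle.

**Parameters.** Fix $\delta\in(0,1)$ and $0<\epsilon\le\min\{1,L^2/\rho\}$. Let $C$ be a sufficiently large absolute constant.

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $\lambda$ | $\sqrt{\rho\epsilon}/4$ | $\bar\eta$ | $\omega^{-11}\min\{\lambda^3/(\rho\ell)^2,\ \lambda/L^2\}$ |
| $\omega$ | $\lceil C\log\frac{2d\ell L\rho(1+\Delta)}{\epsilon\delta ps}\rceil$ | $r$ | $\bar\eta\Lambda^{-7}$ |
| $n$ | $\lceil 3/p\rceil$ | $\eta$ | any value in $[r,\bar\eta]$ |
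| $\Lambda$ | $8n\ell/s$ | $K$ | $\lceil\omega/(\eta\lambda)\rceil$ |
| $R$ | $\lambda/(\rho\omega^3)$ | $F$ | $R^2/(\eta K)$ |

*Table 2: Parameters of Algorithm 1 and its analysis.*

### 3.1 Convergence result

**Theorem 1.** *Let Assumption 2 hold, and let $\mathrm{CNC}(\lambda,s,p)$ hold on $\mathcal W$. With probability at least $1-\delta$, within $T=\omega(n+K)(1+\lfloor10\Delta/F\rfloor)$ steps, either an iterate leaves $\mathcal W$ or Algorithm 1 returns an $(\epsilon,\sqrt{\rho\epsilon})$-second-order stationary point. For $\eta=\bar\eta$,*
$$T=O\left(\omega^{20}\Big(1+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)\Big(\frac{\ell^2}{\epsilon^2}+\frac{L^2}{\rho\epsilon}+\frac1p\Big)\right).\tag{1}$$

**Remarks.** The hypotheses are stronger than those of Daneshmand et al., who require neither smooth sample losses nor noise beyond the lowest eigenvector. Sections 4 and 5 verify the stronger hypotheses for networks.

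The choice $\eta=r$ gives SGD with a constant step size and multiplies (1) by $\Lambda^7$. Some polynomial loss in $1/s$ is unavoidable for constant steps.

**Proposition 1.** *For every $\eta\in(0,1/2]$ there are a problem in $\mathbb R^2$ and a set $\mathcal W$ satisfying Assumption 2 with absolute constants, and $\mathrm{CNC}(\lambda,\eta/8,1/3)$ for every $\lambda$, with the following property. SGD with constant step size $\eta$ never leaves $\mathcal W$, although $\lambda_{\min}(\nabla^2f)\le-1$ everywhere.*

A constant step size must therefore be $O(s)$, and then moving a unit distance takes $\Omega(1/s)$ steps.

### 3.2 Proof of Theorem 1

The argument distinguishes two regimes. Both lemmas are proved in Appendix B.

**Moving regime.** Leaving a ball of radius $R$ lowers the loss, while staying inside certifies a small gradient.

**Lemma 1.** *Take $K$ steps of size $\eta$ from $w_0\in\mathcal W$. Let $\tau$ be the first $t$ with $\|w_t-w_0\|>R$, or $K$ if there is none. With probability at least $1-e^{-\omega/2}$,*
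$$f(w_t)-f(w_0)\le-\frac{\|w_t-w_0\|^2}{8\eta K}+O(F/\omega^2)\quad\text{for all }t\le\tau,$$
*and $\|\nabla f(\bar w)\|\le\epsilon$ if the iterates stay in the ball.*

**Negative curvature regime.** Daneshmand et al. use an occasional large step to amplify the noise. Our small steps serve a different purpose. They displace the iterate so little that the following trajectory responds linearly. Escape then depends on one linear functional of the displacement, which is determined by the future samples. We show that this functional is itself a direction of negative curvature, so Assumption 1 applies to it.

**Lemma 2.** *A cycle that starts at $\tilde w\in\mathcal W$ with $\lambda_{\min}(\nabla^2f(\tilde w))\le-2\lambda$ is quiet with probability at most $0.8$.*

**Joint analysis.** Apply Lemma 1 from every iterate in $\mathcal W$ at which one of the $K$ main steps of a cycle is taken. Append fictitious samples when fewer than $K$ steps remain in that cycle. Apply Lemma 2 to each cycle, conditionally on the past. Outside an event of probability $T(e^{-\omega/2}+0.8^\omega)\le\delta$, two statements hold:

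- all the conclusions of Lemma 1 are valid;
- no epoch consists entirely of quiet cycles that start in $\mathcal W$ with $\lambda_{\min}\le-2\lambda$.

Suppose the iterates stay in $\mathcal W$. Split the $K$ main steps of each cycle into segments, starting a new one whenever the iterate is more than $R$ from the start of the current one. Each completed segment changes $f$ by at most $-F/8+O(F/\omega^2)<0$. The unfinished segment raises $f$ by at most $O(F/\omega^2)$, and the small steps raise it by at most $nr\ell^2=O(F/\omega^2)$. Every epoch that does not terminate thus lowers $f$ by at least $F/10$. Hence the algorithm terminates within $T$ steps.

Lemma 1 gives $\|\nabla f(\bar w)\|\le\epsilon$. Some cycle of the last epoch starts at a point with $\lambda_{\min}>-2\lambda$, and this point is within $2R\omega\le1$ of $\bar w$. Therefore $\lambda_{\min}(\nabla^2f(\bar w))\ge-2\lambda-2\rho R\omega\ge-4\lambda$. Substituting the parameters gives (1). ∎

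## 4 Learning Deep Networks with Correlated Negative Curvature

Consider layers $0,\dots,D$, each with at most $m$ units, where $m\ge2$. Layer $0$ holds the inputs $a_j=x_j$, and layer $D$ holds one output unit $o$. A unit $i$ in layer $l\ge1$ computes
$$h_i=\sum_{j\in\text{layer }l-1}\mu_jW_{ij}a_j,\qquad a_i=\sigma(h_i),$$
where $\sigma$ is the sigmoid or the softplus.

The $\mu_j\in\{0,1\}$ are dropout masks on the input and hidden units (Srivastava et al., 2014). They are independent of each other and of the data, with $\mathbf P(\mu_j=1)\in[q,1-q]$ for some $q>0$. For $z=(x,y,\mu)$ with $y\in\{\pm1\}$, let
$$f_z(w)=\varphi(yh_o)+\tfrac\beta2\|w\|^2,\qquad\beta\ge0 .$$
Here $\varphi$ is the logistic loss $\log(1+e^{-t})$ or the sigmoid loss $1/(1+e^t)$. Thus $f$ is the usual dropout training objective.

Fix $M\ge1$. The law of $(x,y)$ is arbitrary subject to $|x_j|\le M$. Each $W_{ij}$ is an $M$-Lipschitz affine function of $w$. This covers dense and convolutional layers, frozen weights and the rescaling used with dropout. A bias is represented by a constant unit, which is dropped like any other unit.

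Let $\mathcal W_{M,B}$ be the set of $w$ for which all $|W_{ij}|\le M$ and all $\mathbf E_ze^{|h_i|}\le e^B$. Every $w$ lies in such a set. For example, a sigmoid network with $|x_j|\le1$ and independent $N(0,1/m)$ weights has $B=O(\log(mD))$ with probability $0.99$, by Markov's inequality.

**Theorem 2.** *Let $w\in\mathcal W_{M,B}$.*

*(a) Suppose that $\|\nabla^2f_z(w)\|\le L$ for all $z$, where $L\ge1$, and let $0<\lambda\le L$. Then $\mathrm{CNC}(\lambda,s,p)$ holds at $w$ with*
$$p=\frac{q^{3D}\lambda}{4L},\qquad\log\frac1s=O\Big(DB+D^2\log\frac1q+D\log\frac{mML}\lambda\Big).$$

*(b) Suppose that $|h_i|\le B$ for all $i$ and $z$. Then every unit vector $v$ with $v^\top\nabla^2f(w)v=-\lambda<0$ satisfies*
$$\mathrm{Var}\,\langle v,\nabla f_z(w)\rangle\ge\Big(\frac{q}{mMe^B}\Big)^{O(D)}\lambda^2 .$$

Part (b) extends the half-space bound of Daneshmand et al. (2018, Lemma 4) to every depth, with the same power of $\lambda$. Part (a) combines with Theorem 1 as follows.

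**Corollary 1.** *Run Algorithm 1 with $\eta=\bar\eta$.*

*(a) If Assumption 2 holds on $\mathcal W\subseteq\mathcal W_{M,B}$, then the conclusion of Theorem 1 holds with*
$$T=\tilde O\left(\Big(1+\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\Big)\Big(\frac{\ell^2}{\epsilon^2}+\frac{L^2}{\rho\epsilon}+\frac{L}{q^{3D}\sqrt{\rho\epsilon}}\Big)\right).$$
*The hidden factor is polynomial in $D$, $B$ and the logarithms of the other parameters.*

*(b) Fix $D$. Let $\sigma$ be the sigmoid, let $w$ list all the weights, and let $|x_j|\le1$ and $\beta,\epsilon\in(0,1]$. For every data distribution and every initial point with entries bounded by $M_0\ge1$, the parameters can be chosen so that the algorithm returns an $(\epsilon,\sqrt\epsilon)$-second-order stationary point with probability at least $1-\delta$ in*
$$\mathrm{poly}(m,M_0,1/\beta,1/q)\cdot\epsilon^{-3.5}\,\mathrm{polylog}\frac2{\epsilon\delta}$$
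*steps.*

**Discussion.** Corollary 1(b) assumes nothing about the trajectory or the noise. It applies even to a single training example and to the all-zero initialization.

The proof of Theorem 2 shows that, given the lower layers, three mask bits in each layer suffice to break every cancellation. It uses the strict convexity of $\sigma/\sigma'$ and the fact that $\sigma(0)\ne0$. Some such restriction is necessary. For the network $w_2\tanh(w_1x)$, all stochastic gradients vanish at the origin, with or without dropout. Yet for $\beta=0$ the origin is a strict saddle whenever $\mathbf E[yx]\ne0$.

## 5 Learning Shallow Networks without Dropout

Now let $h(x)=\sum_{j=1}^ma_j\sigma(\langle u_j,x\rangle)$, with sigmoid activation, parameters $w=(a_j,u_j)_j$ and inputs in the unit ball of $\mathbb R^k$. Let $z=(x,y)$ and $f_z(w)=\varphi(yh(x))+\frac\beta2\|w\|^2$, with logistic $\varphi$. Sampling is the only source of noise.

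We assume that the classes overlap. Precisely, the law of $(x,y)$ is at least $\nu$ times the uniform law on $\mathcal B\times\{\pm1\}$, where $\mathcal B$ is a ball of radius $\nu$ inside the unit ball. Call $w$ *$\tau$-separated* if $\|u_j\|\ge\tau$ for all $j$ and $\|u_i\pm u_j\|\ge\tau$ for all $i\ne j$.

**Theorem 3.** *Let $0<\tau\le1\le M$, and let $w$ be $\tau$-separated with all $\|u_j\|\le M$. For every $\lambda>0$, $\mathrm{CNC}(\lambda,s,\nu/4)$ holds at $w$ with*
$$\log\frac1s=O\left(m\Big(\frac{Mk}\nu+\log\frac{2mkM}\tau\Big)\log\frac{2k}\nu+\log\Big(1+\frac1\lambda\Big)\right).$$

This $s$ is exponentially small in the width, so the logarithmic dependence in Theorem 1 is essential for the next result.

**Corollary 2.** *Let $\beta,\epsilon,\tau\in(0,1]$, and let the initial weights be bounded by $M_0\ge1$. With suitable parameters and probability at least $1-\delta$, within*
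$$\mathrm{poly}\big(m,k,M_0,1/\beta,1/\nu,\log(2/\tau)\big)\cdot\epsilon^{-3.5}\,\mathrm{polylog}\frac2{\epsilon\delta}$$
*steps, Algorithm 1 either returns an $(\epsilon,\sqrt\epsilon)$-second-order stationary point or visits a point that is not $\tau$-separated.*

The second alternative reflects a real obstruction, since without dropout two identical units stay identical forever.

## 6 Conclusion

For deep sigmoid and softplus networks, the noise of dropout training reaches every direction of negative curvature. A periodic step size turns even a very weak signal of this kind into escape at the rate of perturbed SGD. For shallow networks with overlapping classes, sampling noise alone suffices as long as the units remain distinct.

As in all the results of Table 1, the smoothness constants may themselves grow with the network. We have not treated multi-class outputs, biases exempt from dropout, or deep networks without dropout. We also do not know whether the factor $q^{-3D}$ in the lower-order term of Corollary 1 is needed.

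## References

- Brudnyi, Yu. and Ganzburg, M. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 1973.
- Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.
- Daneshmand, H., Kohler, J., Lucchi, A., and Hofmann, T. Escaping saddles with stochastic gradients. *ICML*, 2018.
- Fang, C., Lin, Z., and Zhang, T. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- Fukumizu, K. A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 1996.
- Fukumizu, K. and Amari, S. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- Ge, R., Huang, F., Jin, C., and Yuan, Y. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.
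- Jin, C., Ge, R., Netrapalli, P., Kakade, S., and Jordan, M. How to escape saddle points efficiently. *ICML*, 2017.
- Jin, C., Netrapalli, P., Ge, R., Kakade, S., and Jordan, M. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. arXiv:1902.04811, 2019.
- Mianjy, P., Arora, R., and Vidal, R. On the implicit bias of dropout. *ICML*, 2018.
- Srivastava, N., Hinton, G., Krizhevsky, A., Sutskever, I., and Salakhutdinov, R. Dropout: A simple way to prevent neural networks from overfitting. *JMLR*, 2014.
- Staib, M., Reddi, S., Kale, S., Kumar, S., and Sra, S. Escaping saddle points with adaptive gradient methods. *ICML*, 2019.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- Vlaski, S. and Sayed, A. Second-order guarantees of stochastic gradient descent in non-convex optimization. arXiv:1908.07023, 2019.
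- Wang, J.-K., Lin, C.-H., and Abernethy, J. Escaping saddle points faster with stochastic momentum. *ICLR*, 2020.
- Zhang, Z., Zhou, H., and Xu, Z.-Q. J. Dropout in training neural networks: Flatness of solution and noise structure. arXiv:2111.01022, 2021.

# Appendix

## A Preliminaries

Constants in $O(\cdot)$ are absolute and independent of $C$. Auxiliary notation is local to each proof.

**Concentration.** Let $X_j$ be martingale differences, given by matrices with at most $d$ rows and columns, such that $\|X_j\|\le b_j$ for deterministic $b_j$. The matrix Azuma inequality (Tropp, 2012, Theorem 7.1), applied to the symmetric dilation, gives
$$\Big\|\sum_jX_j\Big\|^2\le8\omega\sum_jb_j^2\quad\text{with probability at least }1-2de^{-\omega}.\tag{2}$$

**Remez inequality** (Brudnyi & Ganzburg, 1973). Let $S$ be a subset of positive volume of a convex body $\mathcal K\subset\mathbb R^k$. Every real polynomial $P$ of degree at most $n$ satisfies
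$$\sup_{\mathcal K}|P|\le\big(4k\,\mathrm{vol}(\mathcal K)/\mathrm{vol}(S)\big)^n\sup_S|P|.\tag{3}$$

**Damping.** Since $(j+1)x(1-x)^j\le1$ on $[0,1]$,
$$h(1-\eta h)^{2j}\le\frac1{\eta(j+1)}\quad\text{for }0\le h\le1/\eta.\tag{4}$$

## B SGD analysis

### B.1 Parameters and constraints

Table 2 and $\lambda\le L$ give
$$\frac\omega\lambda\le\eta K\le\frac{2\omega}\lambda,\quad\rho R\eta K\le\frac2{\omega^2},\quad\bar\eta L\le\omega^{-11},\quad\bar\eta\ell\le\frac R{\omega^8},\quad\bar\eta\ell^2\le\frac{2F}{\omega^4},\quad R\le\omega^{-3}.\tag{5}$$
Each of $d$, $K$, $T$, $\Lambda$, $1/r$ and $1/\delta$ is bounded by a fixed polynomial in $\omega$ and $e^{\omega/C}$. For large $C$, they are therefore all at most $e^{\omega/100}$, and $\omega$ exceeds any prescribed absolute constant.

### B.2 Moving regime: proof of Lemma 1

Put $x_t=w_t-w_0$, $g=\nabla f(w_0)$, $H=\nabla^2f(w_0)$ and $A=I-\eta H$. Let $Q(x)=\langle g,x\rangle+\frac12x^\top Hx$. For $t<\tau$,
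$$x_{t+1}=x_t-\eta(g+Hx_t+e_t+\zeta_t),\tag{6}$$
where $\|e_t\|\le\rho R^2$ and $\zeta_t$ is a martingale difference with $\|\zeta_t\|\le2\ell$. Set $e_t=\zeta_t=0$ for $t\ge\tau$.

Superscripts $+$ and $-$ denote projections onto the nonnegative and negative eigenspaces of $H$. Define
$$\nu_t^-=-\eta\sum_{j<t}(e_j+\zeta_j)^-,\qquad\nu_t^+=-\eta\sum_{j<t}A^{t-1-j}(e_j+\zeta_j)^+ .$$
Let $\mathcal E=\eta K\rho^2R^4+\eta\ell^2\omega^2$, which is $O(F/\omega^2)$ by (5). We bound the $e_j$ terms by the triangle inequality and the $\zeta_j$ terms by (2). For all $1\le t\le K$, this gives
$$\|\nu_t^\pm\|^2=O(\eta t\mathcal E),\qquad(\nu_t^+)^\top H\nu_t^+=O(\mathcal E).\tag{7}$$
The second bound uses (4), together with $\sum_{j\le K}j^{-1/2}\le2\sqrt K$ and $\sum_{j\le K}j^{-1}\le\omega$.

**Concave part.** Let $G_j=g^-+Hx_j^-$. By Hoeffding's lemma, the process
$$\exp\Big(-\frac1{8\ell^2}\sum_{j<t}\big(\langle G_j,\zeta_j\rangle+\tfrac14\|G_j\|^2\big)\Big)$$
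is a supermartingale. It stays below $e^\omega$ with probability at least $1-e^{-\omega}$. Also $-\langle G_j,e_j\rangle\le\frac14\|G_j\|^2+\|e_j\|^2$. For $1\le t\le\tau$, concavity and Cauchy–Schwarz then give
$$Q(x_t^-)\le-\eta\sum_{j<t}\langle G_j,G_j+e_j+\zeta_j\rangle\le-\frac\eta2\sum_{j<t}\|G_j\|^2+O(\mathcal E)\le-\frac{\|x_t^--\nu_t^-\|^2}{2\eta t}+O(\mathcal E).$$

**Convex part.** Let $\Phi=\eta\sum_{j<t}A^j$, so that $x_t^+=-\Phi g^++\nu_t^+$. On the nonnegative eigenspace, $H\Phi=I-A^t\preceq I$ and $\eta tA^{2t}\preceq\Phi\preceq\eta tI$. With $b=\langle g^+,\Phi g^+\rangle$, it follows that
$$Q(-\Phi g^+)\le-b/2,\qquad\|\Phi g^+\|^2\le\eta tb,\qquad\|A^tg^+\|^2\le b/(\eta t).$$
Hence
$$\begin{aligned}Q(x_t^+)&=Q(-\Phi g^+)+\langle A^tg^+,\nu_t^+\rangle+\tfrac12(\nu_t^+)^\top H\nu_t^+\\&\le-\frac b4+\frac{\|\nu_t^+\|^2}{\eta t}+O(\mathcal E)\le-\frac{\|x_t^+-\nu_t^+\|^2}{4\eta t}+O(\mathcal E).\end{aligned}$$

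Add the two parts, and use (7) and $\|x-\nu\|^2\ge\frac12\|x\|^2-\|\nu\|^2$. This yields $Q(x_t)\le-\|x_t\|^2/(8\eta K)+O(\mathcal E)$. Since $\|x_t\|\le2R$ for $t\le\tau$, the Taylor remainder is $O(\rho R^3)=O(F/\omega^2)$. The first claim follows.

**Gradient at the average.** If the iterates stay in the ball, average (6) over $t<K$ and apply (2):
$$\|\nabla f(\bar w)\|\le\frac R{\eta K}+2\rho R^2+O\big(\ell\sqrt{\omega/K}\big)=O(\epsilon/\omega^4).$$
The total failure probability is $O(Kde^{-\omega})\le e^{-\omega/2}$. ∎

### B.3 Products of stochastic Hessians

Let $H$ be symmetric with $\|H\|\le L$ and lowest eigenvalue $-\lambda_*\le-2\lambda$. Write $H_+$ for its positive part, and put
$$A=I-\eta H,\qquad a=\|A\|=1+\eta\lambda_*,\qquad Y=(I+H_+/\lambda)^{1/2}.$$

**Lemma 3.** *Let $H_t$ be $\mathcal F_{t+1}$-measurable matrices with $\|H_t\|\le L$ and $\|\mathbf E[H_t\mid\mathcal F_t]-H\|\le3\rho R$. Let $J_{k,t}=(I-\eta H_{t-1})\cdots(I-\eta H_k)$. There is $\theta=O(\omega^{-2})$ such that, with probability at least $1-e^{-\omega/2}$,*
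$$\|J_{k,t}-A^{t-k}\|\le\|(J_{k,t}-A^{t-k})Y\|\le\theta a^{t-k}\quad\text{for all }0\le k\le t\le K.$$

*Proof.* The first inequality holds because $Y\succeq I$. For the second, consider $k=0$; the other values of $k$ are treated identically. By (4), $\|A^jY\|\le y_ja^j$, where $y_j=1+(\eta\lambda(j+1))^{-1/2}$. By (5), $\sum_{j<K}y_j\le3K$ and $\sum_{j<K}y_j^2\le4K$. We have the identity
$$(J_{0,t}-A^t)Y=-\eta\sum_{j<t}A^{t-1-j}(H_j-H)J_{0,j}Y.$$

Multiply the $j$th summand by the $\mathcal F_j$-measurable indicator of $\|J_{0,j}Y\|\le2y_ja^j$. The conditional means of the modified summands have total norm at most $18\rho R\eta Ka^t=O(\omega^{-2})a^t$. Their centered parts have norms at most $4\eta Ly_ja^t$. By (2), the sum of the centered parts has norm $O(\eta L\sqrt{K\omega})a^t=O(\omega^{-4})a^t$.

These bounds hold for all pairs $(k,t)$ except with probability $O(K^2de^{-\omega})$. On that event, induction on $t$ shows that every indicator equals one. ∎

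### B.4 Negative curvature regime: proof of Lemma 2

Use the notation of B.3 with $H=\nabla^2f(\tilde w)$, and let $v$ be a lowest unit eigenvector.

Run two copies $w_t,w_t'$ of the cycle. They use independent samples for the small steps and share the samples $z_0,\dots,z_{K-1}$ of the main steps. Given the shared samples, the copies are independent and identically distributed. By Jensen's inequality,
$$\mathbf P(\text{quiet})^2\le\mathbf P(\text{both quiet}).$$
It suffices to bound the right side by $0.64$.

Divide the main steps into blocks of length $b=\lceil1/(\eta\lambda_*)\rceil$. Then $2\le a^b\le3$ and $\omega b\le K$. Put
$$k_0=\lceil4\log\Lambda\rceil\le\omega/2,\qquad t_0=k_0b,\qquad\Gamma=a^{t_0}.$$
The small steps move the iterate by at most $\varrho=nr\ell$. From the definitions and (5),
$$(3/2)^{k_0}\Lambda\le\Gamma\le3\Lambda^5,\qquad\varrho\Gamma\Lambda\le3R\omega^{-8},\qquad nrL\Lambda\le\omega^{-11},\qquad rs=8\varrho/\Lambda.\tag{8}$$
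In particular, a quiet copy stays within $2R$ of $\tilde w$. Write $X_t=w_t-w_t'$.

**Part 1: Linearization.** Let $\hat w_t$ start at $\hat w_0=\tilde w$ and take only the main steps, with the shared samples. Set $H_t=\nabla^2f_{z_t}(\hat w_t)$ if $\|\hat w_t-\tilde w\|\le3R$, and $H_t=H$ otherwise. Let $\mathcal A_1$ be the event of Lemma 3 for these matrices. Both $\mathcal A_1$ and the products $J_{k,t}$ depend only on the shared samples.

On $\mathcal A_1$, a quiet copy satisfies
$$\|w_t-\hat w_t-J_{0,t}(w_0-\tilde w)\|\le9\rho\varrho^2a^{2t}/\lambda\quad\text{for }t\le t_0.\tag{9}$$
Indeed, suppose that (9) holds at all $j<t$. Then (8) gives $\|w_j-\hat w_j\|\le3\varrho a^j\le R$, so $\hat w_j$ is within $3R$ of $\tilde w$. The linearization error in step $j$ is therefore at most $\frac92\eta\rho\varrho^2a^{2j}$. It is propagated by $J_{j+1,t}$, whose norm is at most $2a^{t-1-j}$. Summing the geometric series proves (9) at $t$.

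**Part 2: The relevant direction has negative curvature.** Let $u=J_{0,t_0}^\top v/\Gamma$ and $e=u-v$. On $\mathcal A_1$ we have $\|Ye\|\le\theta$. Hence $\|e\|\le\theta$ and $e^\top He\le\lambda\theta^2$. It follows that $\frac12\le\|u\|\le2$ and
$$u^\top Hu\le-\lambda_*(1-2\theta)+\lambda\theta^2\le-\lambda\|u\|^2.$$

Let $S=\sum_{i=1}^n(\nabla f_{\xi_i}(\tilde w)-\nabla f_{\xi_i'}(\tilde w))$, where $\xi_i,\xi_i'$ are the samples used in the small steps. Then $\|X_0+rS\|\le2nrL\varrho$.

Condition on shared samples in $\mathcal A_1$, which fixes $u$. The $n$ summands of $\langle u,S\rangle$ are independent and symmetric. By Assumption 1, each has magnitude at least $s/2$ with probability at least $p$. So at least one does with probability at least $1-e^{-3}$. Given the magnitudes, the signs are independent and uniform, and flipping the sign of such a summand changes the sum by at least $s$. Thus the event $\mathcal A_2=\{|\langle u,S\rangle|\ge s/2\}$ has conditional probability at least $(1-e^{-3})/2>0.47$.

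If both copies are quiet and $\mathcal A_1\cap\mathcal A_2$ holds, then (8) and (9) give
$$\|X_{t_0}\|\ge|\langle v,X_{t_0}\rangle|\ge\Gamma\varrho\Big(\frac4\Lambda-4nrL-\frac{18\rho\varrho\Gamma}\lambda\Big)\ge\frac{2\Gamma\varrho}\Lambda\ge2\varrho\,(3/2)^{k_0}.\tag{10}$$
Let $g_j=\|X_{(j+1)b}\|/\|X_{jb}\|$. Since $\|X_0\|\le2\varrho$, some $j<k_0$ has $g_j\ge3/2$.

**Part 3: Growth persists.** If $w_t$ and $w_t'$ are both within $2R$ of $\tilde w$, let $\bar H_t$ be the average of $\nabla^2f_{z_t}$ over the segment joining them. Otherwise let $\bar H_t=H$. Let $\mathcal A_3$ be the event of Lemma 3 for the matrices $\bar H_t$. If both copies are quiet, then $X_{t+1}=(I-\eta\bar H_t)X_t$. So on $\mathcal A_3$,
$$\|X_{(j+1)b}-A^bX_{jb}\|\le3\theta\|X_{jb}\|.$$

Suppose that $g_j\ge1$, and let $x=X_{jb}/\|X_{jb}\|$. By the symmetry of $A$,
$$\|A^{2b}x\|\ge\|A^bx\|^2\ge(g_j-3\theta)^2.$$
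Consequently $g_jg_{j+1}\ge(g_j-3\theta)^2-9\theta-3\theta g_j$, which gives $g_{j+1}\ge g_j-18\theta$.

Since $18\theta\omega\le0.1$, every block $j$ with $k_0\le j<\omega$ has $g_j\ge1.4$. With (10) and $\varrho\ge r\ge e^{-\omega/100}$, we obtain
$$\|X_{\omega b}\|\ge2\varrho\cdot1.4^{\omega/2}>4R.$$
This is impossible for two quiet copies. Therefore $\mathbf P(\text{both quiet})\le0.53+2e^{-\omega/2}\le0.64$. ∎

### B.5 Proof of Proposition 1

Let $z$ be uniform on $\{-1,0,1\}$, and put $A_z(y)=2y(y+z)-\eta(y+z)^2$. Define
$$f_z(x,y)=-\tfrac12(x-y^2)^2+(x-y^2)A_z(y)+\int_0^y\big(t+z+2tA_z(t)\big)\,dt .$$
Let $\mathcal W=\{(y^2,y):|y|\le1\}$ and start at the origin. The $f_z$ are polynomials of bounded degree with bounded coefficients, so Assumption 2 holds with absolute constants. Also $\partial_x^2f=-1$ everywhere.

On $\mathcal W$ we have $\nabla f_z=(A_z(y),y+z)$. One step therefore maps $(y^2,y)$ to $(y_+^2,y_+)$, where $y_+=(1-\eta)y-\eta z\in[-1,1]$. So SGD stays in $\mathcal W$.

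For a unit vector $v$, the part of $\langle v,\nabla f_z\rangle$ that depends on $z$ is
$$(2(1-\eta)yv_1+v_2)z-\eta v_1z^2.$$
Suppose that all three values of $\langle v,\nabla f_z\rangle$ were within $\eta/8$ of some $c$. The second difference in $z$ would give $|v_1|\le1/4$. The difference between $z=1$ and $z=-1$ would then give $|v_2|\le9/16$. This contradicts $\|v\|=1$. ∎

## C Analysis of Deep Networks

Write $\varphi_y(t)=\varphi(yt)$. The first two derivatives of $\sigma$ and $\varphi_y$ are bounded by $1$ in absolute value. Moreover, $|\sigma(t)|\le1+|t|$ and $|\sigma'(t)|,|\varphi_y'(t)|\ge e^{-|t|}/4$.

Each of the functions $\psi=\sigma/\sigma'$ and $\psi=1/\varphi_y'$ satisfies
$$1\le|\psi(t)|\le4e^{|t|},\qquad|\psi'(t)|\le e^{|t|},\qquad|\psi''(t)|\ge e^{-|t|}/6.\tag{11}$$
For the sigmoid activation and the two losses, $|\psi|$ is $1+e^{\pm t}$ or $2+2\cosh t$, and (11) is immediate. For the softplus, put $u=e^t$. Then $\psi=(1+1/u)\log(1+u)\ge1$ and $\psi'=1-\log(1+u)/u\in(0,1)$. The inequality $\log(1+u)\ge2u/(2+u)$ gives
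$$\psi''=\frac{\log(1+u)}u-\frac1{1+u}\ge\frac u{(1+u)(2+u)}\ge\frac{e^{-|t|}}6 .$$

### C.1 Three mask bits break every cancellation

**Lemma 4.** *Let $\psi\in C^2$ satisfy (11). Let $u,c\in\mathbb R^m$, $\alpha\in\mathbb R$ and $b\ge0$. Put $h=\langle u,\mu\rangle$ and $S=\alpha\psi(h)+\langle c,\mu\rangle$. With probability at least $q^3$ over the masks, either $|h|>b$ or*
$$|S|\ge\frac{\max\{|\alpha|,\|c\|_\infty\}}{7000\,m^2e^{2b}} .$$

*Proof.* Order the coordinates so that $|u_1|\ge|u_2|\ge\cdots$, and let $k$ maximize $|c_k|$ over $k\ne1$. Fix all bits outside $\{1,2,k\}$. Each assignment of the remaining bits has probability at least $q^3$, so it suffices to find one good assignment. We may assume that $|h|\le b$ for all of them. Let $t$ be the largest value of $|S|$ among them.

If $|u_2|\ge1/(6m)$, take the mixed second difference of $S$ in $\mu_1$ and $\mu_2$. It removes the linear term. Since $\psi''$ has constant sign,
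$$|\alpha u_1u_2|\,e^{-b}/6\le4t,\qquad\text{so}\qquad|\alpha|\le864\,m^2e^bt.$$

If $|u_2|<1/(6m)$, set $\mu_1=0$. Then $|h|\le1/6$, and $|\psi'|\le3$ on that range. Flipping $\mu_k$ shows that $|c_k|\le2t+|\alpha|/(2m)$. Since $|\psi|\ge1$,
$$|\alpha|\le t+(m-1)|c_k|\le2mt+|\alpha|/2,\qquad\text{so}\qquad|\alpha|\le4mt.$$

In both cases $\|c\|_\infty$ is attained at $1$ or $k$. Flipping that bit gives $\|c\|_\infty\le2t+8e^b|\alpha|$. Hence $\max\{|\alpha|,\|c\|_\infty\}\le7000\,m^2e^{2b}t$. ∎

Layers with fewer than $m$ units are covered by padding $u$ and $c$ with zeros.

### C.2 Noise dominates curvature on each example

Fix $w$ with all $|W_{ij}|\le M$, a unit vector $v$ and an example $(x,y)$. Dots denote derivatives along $v$. Put $V_{ij}=\dot W_{ij}$, so that $|V_{ij}|\le M$ and $\ddot W_{ij}=0$. Define
$$\mathcal C(x,y)=\max_\mu\big|v^\top\nabla_w^2[\varphi_y(h_o)]\,v\big|,\qquad U=2mM,\qquad\kappa_b=\frac1{28000\,m^2e^{3b}} .$$

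**Lemma 5.** *Let $c\in\mathbb R$ and $b\ge0$. With probability at least $q^{3D}$ over the masks, either some $|h_i|>b$ or*
$$|\langle v,\nabla f_z(w)\rangle-c|\ge\kappa_b^D\,U^{-3D-4}\,\mathcal C(x,y).$$

*Proof.* We compare both sides with a quantity that does not depend on the masks. Set
$$N_i=\max_j|V_{ij}x_j|\ \text{ in layer }1,\qquad N_i=\max_j\max\{|V_{ij}|,\ |W_{ij}|N_j\}\ \text{ in higher layers.}$$

*Upper bound on the curvature.* We claim that in layer $l$, for every mask,
$$|a_i|\le U^{l+1},\qquad N_i\le U^{l+1},\qquad|\dot h_i|\le U^{l+1}N_i,\qquad|\ddot h_i|\le U^{3l+3}N_i .$$
The first two bounds follow directly by induction. In layer $1$ we have $|\dot h_i|\le mN_i$ and $\ddot h_i=0$. For $l\ge2$, the induction hypothesis gives
$$|\dot h_i|\le\sum_j\big(|V_{ij}a_j|+|W_{ij}\dot h_j|\big)\le2mU^lN_i,$$
$$|\ddot h_i|\le\sum_j\big(2|V_{ij}\dot h_j|+|W_{ij}|(\dot h_j^2+|\ddot h_j|)\big)\le4mU^{3l}N_i .$$
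This proves the claim. Therefore
$$\mathcal C(x,y)\le\max_\mu\big(\dot h_o^2+|\ddot h_o|\big)\le U^{3D+4}N_o.\tag{12}$$

*Lower bound on the noise.* Let $c_{ij}=V_{ij}a_j+W_{ij}\dot a_j$, so that $\dot h_i=\sum_j\mu_jc_{ij}$. Starting from $i_D=o$, follow maximizers in the definition of $N_i$ to obtain a path $i_D,\dots,i_0$. The path does not depend on the masks. Put $c_l=c_{i_li_{l-1}}$. Then $|c_1|=N_{i_1}$.

For $2\le l\le D$, write $i=i_l$ and $j=i_{l-1}$. With $\psi=\sigma/\sigma'$,
$$c_l=\sigma'(h_j)\Big[V_{ij}\psi(h_j)+\sum_k\mu_kW_{ij}c_{jk}\Big],\qquad h_j=\sum_k\mu_kW_{jk}a_k,$$
where $k$ ranges over layer $l-2$. The coefficients $a_k$ and $c_{jk}$ depend only on the masks below that layer. Condition on those masks and apply Lemma 4. With probability at least $q^3$ over the masks of layer $l-2$, either $|h_j|>b$ or
$$|c_l|\ge\kappa_b\max\{|V_{ij}|,\ |W_{ij}||c_{l-1}|\}.$$

At the output, take $\psi=1/\varphi_y'$ and $\alpha=\beta\langle v,w\rangle-c$. Then
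$$\langle v,\nabla f_z\rangle-c=\varphi_y'(h_o)\Big[\alpha\psi(h_o)+\sum_j\mu_jc_{oj}\Big].$$
With conditional probability at least $q^3$ over the masks of layer $D-1$, either $|h_o|>b$ or this expression has magnitude at least $\kappa_b|c_D|$.

Revealing the masks layer by layer, all $D$ events occur with probability at least $q^{3D}$. If they occur and no $|h_i|$ exceeds $b$, then $|c_l|\ge\kappa_b^{l-1}N_{i_l}$ by induction. Hence $|\langle v,\nabla f_z\rangle-c|\ge\kappa_b^DN_o$, and (12) completes the proof. ∎

### C.3 Proof of Theorem 2

(a) Suppose that $v^\top\nabla^2f(w)v\le-\lambda$. Since $v^\top\nabla^2f_zv\ge-L$, the event $v^\top\nabla^2f_zv\le-\lambda/2$ has probability at least $\lambda/(2L)$. Weight decay contributes nonnegative curvature, so $\mathcal C(x,y)\ge\lambda/2$ with at least this probability.

Take $b=B+\log(mD/p)$. By Lemma 5, with probability at least $q^{3D}\lambda/(2L)=2p$, either some $|h_i|>b$ or
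$$|\langle v,\nabla f_z\rangle-c|\ge s:=\min\big\{1,\ \tfrac\lambda2\kappa_b^DU^{-3D-4}\big\}.$$
By Markov's inequality, the first alternative has probability at most $mDe^{B-b}=p$. So the second has probability at least $p$. Taking logarithms gives the stated bound on $s$.

(b) Apply Lemma 5 with $b=B$ and $c=\langle v,\nabla f(w)\rangle$. The variance is at least $q^{3D}\kappa_B^{2D}U^{-6D-8}\,\mathbf E[\mathcal C^2]$. Finally, $\mathbf E[\mathcal C^2]\ge(\mathbf E\,\mathcal C)^2\ge\lambda^2$. ∎

### C.4 Proof of Corollary 1

Part (a) follows by substituting Theorem 2(a) into (1).

For (b), define $M_l=M_0\beta^{-1}\prod_{k=l+1}^D(mM_k)$, successively for $l=D,\dots,1$. Let $\mathcal W$ be the box in which the weights into layer $l$ are bounded by $M_l$.

All activations are bounded by $1$. On $\mathcal W$, the derivative of $\varphi_y(h_o)$ with respect to a weight into layer $l$ is therefore at most $\prod_{k>l}(mM_k)\le\beta M_l$ in absolute value. After a step of size $\eta\le1$, this weight is bounded by $(1-\eta\beta)M_l+\eta\beta M_l=M_l$. So the iterates never leave $\mathcal W$.

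The first three derivatives of $\sigma$ and $\varphi$ are bounded, and $f\ge0$. For fixed $D$, the chain rule thus bounds $\ell,L,\rho,\Delta,M$ and $B$ by polynomials in $m$, $M_0$ and $1/\beta$. Apply (a) with accuracy $\epsilon/\rho$. ∎

## D Analysis of Shallow Networks

### D.1 Proof of Theorem 3

Let $v=(\dot a_j,\dot u_j)_j$ be a unit vector with $v^\top\nabla^2f(w)v\le-\lambda$. Put $\alpha_j=\dot a_j$, $b_j=a_j\dot u_j$ and $N=\max_j\max\{|\alpha_j|,\|b_j\|\}$. The derivative of the output along $v$ is
$$G(x)=\sum_j\big[\alpha_j\sigma(\langle u_j,x\rangle)+\langle b_j,x\rangle\,\sigma'(\langle u_j,x\rangle)\big].$$
The second derivative of the output is bounded by $3mN$ in absolute value. Since $\varphi$ is convex and $|\varphi'|\le1$, we get $N\ge\lambda/(3m)$.

For the logistic loss, the values of $\langle v,\nabla f_z\rangle$ at $(x,1)$ and $(x,-1)$ differ by exactly $|G(x)|$. For any $c$, one of them is thus at least $|G(x)|/2$ away from $c$. It suffices to show that $|G|\ge2s$ on half of $\mathcal B$. By homogeneity we rescale $G$ so that $N=1$, and restore the factor $N$ at the end.

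**Step 1: $G$ is not too small at some complex point.** For a uniform unit vector $e$ and a fixed vector $u$, we have $\mathbf P(|\langle e,u\rangle|<t\|u\|)\le t\sqrt k$. By a union bound, some unit vector $e$ satisfies $|\langle e,u\rangle|\ge\|u\|/(4m^2k)$ for all $u$ among the $u_j$, $u_i\pm u_j$ and $b_j$.

Put $\xi_j=\langle u_j,e\rangle$, $\alpha_j'=\langle b_j,e\rangle$ and $Z=4m^2kM/\tau$. Then $1/Z\le|\xi_j|\le M$, and $|\xi_i\pm\xi_j|\ge1/Z$ for $i\ne j$. Fix an index $j$ with $\max\{|\alpha_j|,|\alpha_j'|\}\ge1/Z$.

For a polynomial $P$, let $\mathcal L(P)=\sum_i(\alpha_iP(\xi_i)+\alpha_i'P'(\xi_i))$. For $P(\xi)=\xi\prod_{i\ne j}(\xi^2-\xi_i^2)^2$,
$$\mathcal L\big((\xi^2-\xi_j^2)P\big)=2\xi_j\alpha_j'P(\xi_j),\qquad\mathcal L(P)=\alpha_jP(\xi_j)+\alpha_j'P'(\xi_j).$$
Both polynomials are odd, have degree less than $4m$, and have coefficients bounded by $Z^{O(m)}$. Moreover, $|P(\xi_j)|\ge Z^{-4m}$ and $|P'(\xi_j)|\le Z^{O(m)}$. Solving for $\alpha_j'$ and $\alpha_j$ shows that $|\mathcal L(\xi^i)|\ge Z^{-O(m)}$ for some odd $i<4m$.

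The expansion
$$\sigma(t)=\frac12+\sum_{l\ge0}\frac{2t}{t^2+(2l+1)^2\pi^2}$$
shows that the Taylor coefficients of $\sigma$ satisfy $|\sigma_i|\ge\pi^{-i-1}$ for odd $i$. The coefficient of $t^i$ in $G(te)$ is $\sigma_i\mathcal L(\xi^i)$. Cauchy's estimate now gives a complex $t_0$ with $|t_0|=1/M$ and
$$|G(t_0e)|\ge\varepsilon_0:=Z^{-O(m)}.$$

**Step 2: From one point to half of $\mathcal B$.** The function
$$E(x)=G(x)\prod_j\big(1+e^{u_j^\top x}\big)^2$$
is entire on $\mathbb C^k$. Since $\mathrm{Re}\,e^\zeta>0$ for $|\zeta|\le1$, we have $|E(t_0e)|\ge\varepsilon_0$.

Let $A=192k/\nu$. On the complex ball of radius $A$ we have $|E|\le e^{O(mMA)}$. By Cauchy's estimate, the Taylor polynomial $P_n$ of degree $n$ approximates $E$ on the complex unit ball with error at most $\varepsilon_1=e^{O(mMA)}A^{-n}$. Choose $n=O(mMA+m\log Z)$ such that $(A/2)^n\varepsilon_1\le\varepsilon_0/4$.

Let $\mathfrak m$ be a median of $|E|$ on $\mathcal B$. Then $|P_n|\le\mathfrak m+\varepsilon_1$ on half of $\mathcal B$. We extend this bound in three stages:

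1. By (3), passing to all of $\mathcal B$ costs a factor $(8k)^n$.
2. By (3) on chords through the center of $\mathcal B$, passing to the real unit ball costs $(4/\nu)^n$.
3. Passing to $t_0e$ costs $3^n$. This is Bernstein's inequality: a polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the unit disc.

The three factors multiply to $(A/2)^n$. Hence
$$\varepsilon_0\le\varepsilon_1+(A/2)^n(\mathfrak m+\varepsilon_1),\qquad\text{so}\qquad\mathfrak m\ge\varepsilon_0A^{-n}.$$
On half of $\mathcal B$ we therefore have $|G|\ge\varepsilon_0A^{-n}(2e^M)^{-2m}$. Restoring the factor $N\ge\lambda/(3m)$ and taking logarithms proves the theorem. ∎

### D.2 Proof of Corollary 2

As in C.4, the iterates stay in a box whose side lengths are polynomial in $m$, $k$, $M_0$ and $1/\beta$. The constants of Assumption 2 on this box are polynomial in the same quantities. Let $\mathcal W$ be the set of $\tau$-separated points of the box. If the initial point is not in $\mathcal W$, there is nothing to prove. Otherwise, Theorem 3 supplies Assumption 1 on $\mathcal W$, and Theorem 1 with $\eta=\bar\eta$ and accuracy $\epsilon/\rho$ gives the claim. ∎
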